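# One approximate eigenbasis for all radial and dot-product kernels on a data set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the eigenspaces of a kernel matrix depend on the choice of kernel and bandwidth. Take any $n$ distinct points with integer coordinates and polynomially bounded diameter, in any dimension. We prove that one orthonormal basis of $\mathbb R^n$ is a near-optimal eigenbasis for every scale mixture of Gaussian kernels on these points. For every such kernel matrix $A$ and every $k$, projecting out the first $\Lambda k$ basis vectors leaves a matrix of spectral norm at most $\Lambda\lambda_{k+1}(A)$, where $\Lambda=O(\ln^4 n)$. There is no additive error and no assumption on the distribution of the data. A parallel result holds for dot-product kernels. Consequently one sketching matrix, chosen from the data alone, gives Nyström-type approximations with relative error in the spectral, Frobenius, and trace norms for all of these kernels at once. We also show that a restriction on the range of scales is necessary. The proofs rest on two dimension-free inequalities for entrywise powers of positive semi-definite matrices.

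## 1. Introduction

We consider the low-rank approximation of all the kernel matrices that can be built on one data set. In practice a kernel matrix is rarely given. One is given points, and the kernel and its bandwidth $\sigma$ are selected afterwards. Our goal is to understand how much of the low-rank structure belongs to the points and how much to that selection.

This issue is raised in the study of the Nyström method by Gittens and Mahoney [5]. Their error bounds are governed by the top eigenspace of the matrix. Their experiments show that its leverage scores, and the spectrum, change substantially with $\sigma$. They point out that little is known in advance about these changes, and that recomputation during cross-validation is expensive [5, §3.1, §3.3].

On a sphere with its uniform measure the issue does not arise, because spherical harmonics diagonalize every rotation-invariant kernel. On a general data set, different kernel matrices do not commute. We show that, up to polylogarithmic factors, they can nevertheless be compressed in a common basis.

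We make four contributions.

- **A common basis.** We construct one ordered orthonormal basis that competes with the eigenvectors of every kernel in a family, eigenvalue by eigenvalue. The families include the Gaussian, Laplace, Matérn, and rational quadratic kernels at all bandwidths, as well as dot-product kernels. We also determine the eigenvalues of every mixture, up to the same factors, from those of its components. (See Theorem 1.)

- **Two structural inequalities.** The first limits how fast numerical rank can grow under entrywise powers. The second expands nearby powers in $O(\ln n)$ fixed matrices, with an error measured in the semi-definite order. Neither depends on the dimension or on how small the eigenvalues are. (See Theorems 3 and 4.)

- **Relative-error sketches.** The leading basis vectors form a kernel-independent sketching matrix with relative error in all three norms considered in [5]. Each of the four sketches analyzed there, used without power iterations, loses a factor of order $n/\ell$ in the spectral norm on some Gaussian kernel matrix, where $\ell$ is the sketch size. (See Lemma 3 and Section 3.1.)

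- **A lower bound.** Our overhead is linear in the logarithm of the range of scales. This dependence is necessary up to powers of $\ln n$. (See Theorem 2.)

Section 2 gives notation, prior work, and the main theorem. Section 3 presents two examples that delimit what is possible. Section 4 contains the proofs of the upper bounds, and Section 5 concludes.

## 2. Notation, Preliminaries, and Related Prior Work

### 2.1. Notation

All matrices are real and $n\ge2$. A symmetric positive semi-definite (SPSD) matrix $A\in\mathbb R^{n\times n}$ has eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, with $\lambda_j(A)=0$ for $j>n$. Its best rank-$k$ approximation is $A_k$. The spectral, Frobenius, and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_\star$. Constants in $O(\cdot)$ are absolute.

The entrywise product is $A\circ B$, and $A^{\circ p}$ is the entrywise power, with $A^{\circ0}=\mathbf 1\mathbf 1^T$. By Schur's theorem, entrywise multiplication by an SPSD matrix preserves the semi-definite order $\preceq$. A *correlation matrix* is an SPSD matrix with unit diagonal.

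For a subspace $V$ with orthogonal projector $P_V$, put
$$\operatorname{res}_V(A)=\|(I-P_V)A(I-P_V)\|_2 .$$
The minimum over $\dim V\le k$ is $\lambda_{k+1}(A)$, attained at a top eigenspace. Likewise $\|A-A_k\|_\star=\min_{\dim V\le k}\operatorname{Tr}((I-P_V)A)$, so this quantity is superadditive in $A$. Hence, if $A=\sum_s a_sK_s$ with $a_s\ge0$ and $K_s$ SPSD,
$$\sum_s a_s\lambda_{k+1}(K_s)\le\|A-A_k\|_\star\le n\,\lambda_{k+1}(A).\tag{1}$$

### 2.2. Preliminaries

For points $x_1,\dots,x_n\in\mathbb R^d$ and $t=\sigma^{-2}\ge0$, let $(G_t)_{ij}=\exp(-t\|x_i-x_j\|^2)$. By Schoenberg's theorems, the continuous radial kernels that are positive definite in every dimension are the mixtures of Gaussians [17]. The corresponding dot-product kernels on spheres are the power series with nonnegative coefficients [18]. These include neural tangent kernels of fully connected networks on normalized inputs [13].

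A *kernel family* is specified by generators $K_s$. Its members are the matrices $A=\int K_s\,d\nu(s)$, where $\nu$ is a finite positive measure. We treat three families. In them, $N,\Delta\ge2$ are integers and $B$ is any SPSD matrix.

- **(F1) Dot-product kernels.** The generators are $B\circ\Gamma^{\circ p}$ for $p=0,\dots,N$, where $\Gamma$ is any correlation matrix. If $|\Gamma_{ij}|^N\le1/(2n)$ for all $i\ne j$, then every $p\ge0$ is allowed.

- **(F2) A range of bandwidths.** The generators are $B\circ G_t$ for $t\in[t_1,Nt_1]$, where $t_1>0$ and the points are arbitrary.

- **(F3) All radial kernels.** The generators are $G_t$ for all $t\ge0$, where the points are distinct, lie in $\mathbb Z^d$, and have diameter at most $\Delta$.

The factor $B$ accommodates weighted points, and the sparsifying taper of [5] with its cutoff held fixed. After rescaling, (F3) covers data with $b$-bit fixed-point coordinates, with $\ln\Delta=O(b+\ln d)$.

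In the SPSD Sketching Model of [5], one chooses $S\in\mathbb R^{n\times\ell}$, forms $C=AS$ and $W=S^TAS$, and approximates $A$ by $CW^\dagger C^T$. By [5, Lemma 1], the error is $E=A^{1/2}(I-P_{A^{1/2}S})A^{1/2}$, where $P_{A^{1/2}S}$ projects onto the range of $A^{1/2}S$. Thus $0\preceq E\preceq A$ and $S^TE=0$. For every matrix $M$ of the form $XS^T$, it follows that
$$E=(I-M)E(I-M)^T\preceq(I-M)A(I-M)^T.\tag{2}$$

### 2.3. Related Prior Work

For a single matrix, Gittens and Mahoney [5] obtain relative error in the trace norm. Their additional error in the other two norms is on the scale of the trace norm. Ridge leverage score sampling [14] improves on their sampling bounds, and Wang and Zhang [20] show that column sampling cannot give relative spectral or Frobenius error with few columns. Power iterations reduce the error, but the resulting sketching matrix depends on the kernel.

For parametrized matrices, Kressner and Lam [8] show that one Gaussian test matrix can be reused, while the subspace it produces varies with the parameter. Latz, Eisenberger, and Ullmann [10] use reduced bases for the eigenvectors of parametrized covariance kernels. Kressner, Latz, Massei, and Ullmann [9] choose common pivots greedily and certify the error afterwards. To our knowledge, no earlier result bounds the dimension of a common subspace nearly linearly in $k$ with purely relative error.

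Avron et al. [1] give a sampling distribution that serves all stationary kernels on an interval, and Meyer and Musco [12] apply it to hyperparameter tuning. These results concern sampling and the uniform measure in one dimension.

Kernel-independent eigenstructure is known in limiting regimes and for special distributions. Examples are the flat limit $\sigma\to\infty$ [3], high-dimensional random data [15], and the Hermite approximation for Gaussian data [7]. Our result is non-asymptotic and uses no model for the data.

| Sketch | Depends on | Spectral error | Frobenius error | Trace error |
|---|---|---|---|---|
| Gaussian [5] | nothing | $O(\mathrm{opt}_2)+\frac{\epsilon}{k}\mathrm{opt}_\star$ | $\mathrm{opt}_F+\epsilon\,\mathrm{opt}_\star$ | $(1+\epsilon)\mathrm{opt}_\star$ |
| Leverage [5] | data, kernel | $\mathrm{opt}_2+\epsilon\,\mathrm{opt}_\star$ | $\mathrm{opt}_F+\epsilon\,\mathrm{opt}_\star$ | $(1+\epsilon)\mathrm{opt}_\star$ |
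| Ridge leverage [14] | data, kernel | $\frac{\epsilon}{k}\mathrm{opt}_\star$ | $\mathrm{opt}_F+\frac{\epsilon}{\sqrt k}\mathrm{opt}_\star$ | $(1+\epsilon)\mathrm{opt}_\star$ |
| Lemma 3 | data | $\Lambda\,\mathrm{opt}_2$ | $(1+\epsilon)\mathrm{opt}_F$ | $(1+\epsilon)\mathrm{opt}_\star$ |

*Table 1. Here $\mathrm{opt}_\xi=\|A-A_k\|_\xi$. Sketch sizes are linear in $k$ up to logarithms and powers of $1/\epsilon$. The first three rows hold for one SPSD matrix with constant probability. The last holds for all members of a kernel family simultaneously.*

### 2.4. An overview of our bounds

**Theorem 1.** *For each family (F1)–(F3) there are an integer $\Lambda$ and an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$ with the following properties. Let $U_m$ be the span of the first $\min(m,n)$ basis vectors. For every member $A=\int K_s\,d\nu(s)$ and every $k\ge1$,*
$$\operatorname{res}_{U_{\Lambda k}}(A)\le\Lambda\,\lambda_{k+1}(A).\tag{3}$$
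*Moreover, with $\bar\lambda_j=\int\lambda_j(K_s)\,d\nu(s)$,*
$$\lambda_{\Lambda k+1}(A)\le\Lambda\,\bar\lambda_{k+1}\qquad\text{and}\qquad\bar\lambda_{\Lambda k+1}\le\Lambda\,\lambda_{k+1}(A).\tag{4}$$
*One can take $\Lambda=O(\ln^2n\,\ln N)$ for (F1) and (F2), and $\Lambda=O(\ln^4n+\ln^2n\,\ln\Delta)$ for (F3).*

Inequality (3) locates the eigenvectors. If $w$ is a unit eigenvector of any member, with eigenvalue $\mu>0$, then $\mu ww^T\preceq A$, and so
$$\operatorname{dist}(w,U_{\Lambda k})^2\le\Lambda\,\lambda_{k+1}(A)/\mu .$$
Inequality (4) locates the eigenvalues. If the generators had the same ordered eigenvectors, we would have $\lambda_j(A)=\bar\lambda_j$. This remains true up to a factor $\Lambda$ in the index and in the value.

The difficulty lies in the absence of additive error. A standard tool for parametrized kernels is a separable expansion in the parameter [9], whose length grows with the logarithm of the required accuracy. Here that accuracy is $\lambda_{k+1}(A)$, which can be exponentially small in $k$ and tends to zero as $\sigma\to\infty$.

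We instead measure the error of the expansion against a kernel of slightly smaller bandwidth. Then $O(\ln n)$ terms suffice (Theorem 4). If the two bandwidths differ by a factor $1+O(1/\ln k)$, the comparison kernel has only $O(k)$ eigenvalues above the level that matters (Theorem 3). We remove their eigenvectors. What remains is essentially a low-dimensional linear family of matrices, which a maximum-volume argument handles (Theorem 5).

## 3. Limits of Kernel-independent Approximation

### 3.1. Standard sketches do not give relative spectral error

We use the example of [20]. On the points $e_1,\dots,e_n$, the matrix $A=I+\mathbf 1\mathbf 1^T$ is twice a Gaussian kernel matrix, and $\lambda_2(A)=1$. If $P$ projects onto the range of $S$ and $\ell<n$, a Schur complement computation gives
$$\|A-CW^\dagger C^T\|_2=\frac{n+1}{1+\mathbf 1^TP\mathbf 1}.$$
For any choice of $\ell$ columns, $\mathbf 1^TP\mathbf 1\le\ell$. For Gaussian and randomized Fourier sketches, the same holds in expectation by sign symmetry. In each case the expected error is at least $(n+1)/(\ell+1)$.

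### 3.2. The range of scales must enter

**Theorem 2.** *Let $k\ge2$ and $J,\alpha\ge1$ be integers, and let $n=6\alpha(k-1)J$. There are $n$ distinct integer points of diameter at most $(2n)^{2J+2}$, and $J$ values of $t$ within a ratio $(2n)^{4J}$, with the following property. If $\operatorname{res}_V(G_t)\le\alpha\lambda_{k+1}(G_t)$ for these values, then*
$$\dim V\ge\frac{(k-1)J}{2}=\frac{n}{12\alpha}.$$

*Proof.* Let $R=2n$. For $1\le c\le J$, $1\le a\le k-1$, and $1\le i\le6\alpha$, put
$$x_{c,a,i}=R^{2c+1}e_{c,a}+R^{2c}e_{c,a,i},$$
where the $e$'s are distinct coordinate vectors. Call the points with given $(c,a)$ a cloud of level $c$, and let $w_{c,a}$ be its normalized indicator.

Take $t=R^{-4c-1}$. If two points lie in the same cloud of level $c$, or both have level below $c$, then $t$ times their squared distance is at most $2/R$. For every other pair of distinct points it is at least $R$.

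So $G_t$ is within $2/R$ entrywise, and within $1$ in spectral norm, of a block diagonal matrix $F$ with all-ones blocks. The blocks are the union of the lower levels, the $k-1$ clouds of level $c$, and singletons. Hence $\lambda_{k+1}(G_t)\le2$ and $\operatorname{res}_V(F)\le2\alpha+1\le3\alpha$.

Since $F\succeq6\alpha\,w_{c,a}w_{c,a}^T$, we get $\|P_Vw_{c,a}\|^2\ge1/2$. Sum this over the orthonormal vectors $w_{c,a}$. ∎

**Remark.** Thus an overhead of order $\ln N/\ln n$ in (F2), or $\ln\Delta/\ln n$ in (F3), cannot be avoided. With no restriction on scales, (3) would force $\Lambda=\Omega(\sqrt n)$ already at $k=2$.

## 4. Theoretical Aspects of Kernel-independent Approximation

Section 4.1 proves three structural results. Section 4.2 derives Theorem 1 from them, and Section 4.3 applies it to SPSD sketches.

### 4.1. Deterministic Structural Results

#### 4.1.1. Growth of numerical rank

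We use the entropy $\mathsf S(\omega)=-\operatorname{Tr}(\omega\ln\omega)$ of an SPSD matrix of trace one. Lieb and Ruskai [11] proved that, for such a matrix on a tensor product of three spaces, the partial traces satisfy
$$\mathsf S(\omega_{123})+\mathsf S(\omega_2)\le\mathsf S(\omega_{12})+\mathsf S(\omega_{23}).\tag{5}$$

**Theorem 3.** *Let $B,Z$ be $n\times n$ SPSD matrices with $Z_{ii}\le\theta$ for all $i$. Let $k\ge1$, $1\le p\le q$, and $m\ge(3k)^{q/p}$ be integers. Then*
$$\lambda_m(B\circ Z^{\circ q})\le n^2\,\theta^{\,q-p}\,\lambda_{k+1}(B\circ Z^{\circ p}).$$

*Proof.* Write $B_{ij}=\langle b_i,b_j\rangle$ and $Z_{ij}=\langle z_i,z_j\rangle$, and set
$$\rho_j=\sum_{i=1}^n(b_i\otimes z_i^{\otimes j})(b_i\otimes z_i^{\otimes j})^T .$$
This matrix has the same nonzero eigenvalues as $B\circ Z^{\circ j}$. We may assume that $\mu=\lambda_m(\rho_q)>0$. Let $\omega$ be $1/m$ times the projector onto $m$ leading eigenvectors of $\rho_q$. Then $\mu\omega\preceq\rho_q$ and $\mathsf S(\omega)=\ln m$.

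Permutations of the last $q$ tensor factors fix every vector in the range of $\rho_q$, so they fix $\omega$. Let $\omega_j$ be the partial trace of $\omega$ over $q-j$ of these factors. Apply (5) with the middle space consisting of the $b$-factor and $j-1$ others, and with one further factor in each outer space. This gives
$$\mathsf S(\omega_{j+1})+\mathsf S(\omega_{j-1})\le2\,\mathsf S(\omega_j)\qquad(1\le j<q).$$
Since $\mathsf S(\omega_0)\ge0$, concavity yields
$$\mathsf S(\omega_p)\ge\frac pq\ln m\ge\ln(3k).$$

Taking partial traces in $\mu\omega\preceq\rho_q$ gives $\mu\omega_p\preceq\theta^{q-p}\rho_p$. In particular, $\omega_p$ has rank at most $n$.

Suppose that $\lambda_{k+1}(\omega_p)\le n^{-2}$. Then the eigenvalues after the first $k$ have total mass at most $1/n$. Splitting the eigenvalues into these two groups gives
$$\mathsf S(\omega_p)\le\ln2+\ln k+\frac{\ln n}{n}<\ln(3k),$$
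a contradiction. Hence $\mu n^{-2}\le\mu\lambda_{k+1}(\omega_p)\le\theta^{q-p}\lambda_{k+1}(\rho_p)$. ∎

**Remark.** For exact ranks, such bounds are in the spirit of Macaulay's theorem on Hilbert functions and Plünnecke's inequality for sumsets. The concavity step is a standard use of (5). What we need is that the bound holds at every eigenvalue threshold, however small.

From now on we put $\kappa=\lceil\ln(3k)\rceil$. If $q/p\le1+1/\kappa$, then $(3k)^{q/p}\le3ek$, so Theorem 3 applies with $m=9k$.

#### 4.1.2. Short expansions with relative error

**Theorem 4.** *Let $\Gamma$ be an $n\times n$ correlation matrix, $m\ge1$ an integer, and $\eta\in(0,1/2]$. There is a linear space $\mathcal L$ of symmetric matrices, of dimension at most $2\lceil36\ln(1/\eta)\rceil$, with the following property. For every integer $j\in[m/4,3m/4]$, some $L_j\in\mathcal L$ satisfies*
$$-\eta n\,\Gamma^{\circ2m}\preceq\Gamma^{\circ2j}-L_j\preceq\eta n\,\Gamma^{\circ2m}.$$

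*Proof.* For $0\le h\le m$, define $\Pi_h$ by
$$(\Pi_h)_{ab}=\binom mh\left(\frac{1-\Gamma_{ab}^2}{2}\right)^{h}\left(\frac{1+\Gamma_{ab}^2}{2}\right)^{m-h}.$$

*Step 1: a domination inequality.* We claim that for real numbers $f_h$ with $|f_h|\le1$,
$$-n\,\Gamma^{\circ2m}\preceq\sum_hf_h\Pi_h\preceq n\,\Gamma^{\circ2m}.\tag{6}$$
Write $\Gamma_{ab}=\langle z_a,z_b\rangle$ with unit vectors $z_a\in\mathbb R^n$, and let $\phi_a=z_a^{\otimes m}$. On two copies of $(\mathbb R^n)^{\otimes m}$, let $T_i$ exchange the two $i$th factors. For $H\subseteq\{1,\dots,m\}$, the operators
$$Q_H=\prod_{i\in H}\frac{I-T_i}{2}\prod_{i\notin H}\frac{I+T_i}{2}$$
are mutually orthogonal projectors. So $O=\sum_Hf_{|H|}Q_H$ has norm at most one.

The exchange operator has expectation $\Gamma_{ab}^2$ in the vector $z_a\otimes z_b$. Therefore
$$\langle\phi_a\otimes\phi_b,\,O(\phi_a\otimes\phi_b)\rangle=\sum_hf_h(\Pi_h)_{ab}.$$
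Given $v\in\mathbb R^n$, the matrix $X=\sum_av_a\phi_a\phi_a^T$ has rank at most $n$. Hence
$$\Big|\sum_hf_h\,v^T\Pi_hv\Big|=|\operatorname{Tr}(O(X\otimes X))|\le\|X\|_\star^2\le n\|X\|_F^2=n\,v^T\Gamma^{\circ2m}v,$$
which is (6).

*Step 2: an exact expansion.* Let $Y$ be a uniformly random $j$-element subset of $\{1,\dots,m\}$. For a set $H$ of size $h$, put $\chi_j(h)=\mathbb E(-1)^{|Y\cap H|}$. If $H$ is also random, containing each element independently with probability $(1-\Gamma_{ab}^2)/2$, then $(-1)^{|Y\cap H|}$ has mean $\Gamma_{ab}^{2j}$. Thus
$$\Gamma^{\circ2j}=\sum_h\chi_j(h)\,\Pi_h .$$

*Step 3: decay of the coefficients.* We show that
$$|\chi_j(h)|\le(4/5)^{\min(h,m-h)/8}.$$
Replacing $H$ by its complement changes at most the sign, so assume $h\le m/2$. Pair the elements of $H$ with distinct elements outside $H$. Say that $Y$ *splits* a pair if it contains exactly one of its two elements. Exchanging the elements of the first split pair is a sign-reversing involution. So $|\chi_j(h)|$ is at most the probability that no pair is split.

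Reveal the first $\lceil h/8\rceil$ pairs in turn. Before each of them, fewer than $m/8$ elements have been revealed. The fraction of the remaining elements that lie in $Y$ is therefore between $1/8$ and $7/8$. The next pair is then split with probability at least $14/64>1/5$, which proves the estimate.

Finally, let $\mathcal L$ be spanned by the $\Pi_h$ with $\min(h,m-h)<\lceil36\ln(1/\eta)\rceil$. Let $L_j$ be the corresponding part of the expansion. The omitted coefficients have modulus at most $\eta$, and (6) finishes the proof. ∎

**Remark.** The case $f_h\equiv1$ of (6) is an instance of Vybíral's inequality [19]: if $M$ is SPSD with diagonal vector $y$, then
$$yy^T\preceq n\,M^{\circ2}.\tag{7}$$
The projectors $Q_H$ are those of the swap test and of Rains's shadow enumerators [16]. The $\chi_j$ are normalized Krawtchouk polynomials, for which decay estimates of this kind appear in [6].

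#### 4.1.3. From expansions to a common subspace

Fix $k$. We call a set of SPSD matrices *$(D,r)$-compressible* if the following holds for each of its finite subsets. There are a subspace $V_0$ of dimension at most $D$ and a linear space $\mathcal L$ of symmetric matrices of dimension at most $r$. For each $K$ in the subset, some $L\in\mathcal L$ satisfies
$$v^TKv\le2\,v^TLv+\frac{\lambda_{k+1}(K)}n,\qquad|v^TLv|\le2\,v^TKv+\frac{\lambda_{k+1}(K)}n\tag{8}$$
for all unit vectors $v\perp V_0$.

The parameters $D$ and $r$ add under unions. A sufficient condition for (8) is $|v^T(K-L)v|\le\lambda_{k+1}(K)/(2n)$.

We use the following form of Auerbach's lemma, also known as the existence of barycentric spanners [2]. A compact subset of an $r$-dimensional space contains at most $r$ elements such that every element is a combination of them with coefficients in $[-1,1]$. To see this, choose from the set a basis of its span with maximal volume, and apply Cramer's rule.

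**Theorem 5.** *Let $\{K_s\}$ be $(D,r)$-compressible. There is a subspace $V$ of dimension at most $D+kr$ such that every finite combination $A=\sum_sa_sK_s$ with $a_s\ge0$ satisfies*
$$\operatorname{res}_V(A)\le(6r+1)\,\lambda_{k+1}(A).$$
*Every such combination also satisfies*
$$\sum_sa_s\,\lambda_{D+k+1}(K_s)\le(6r+1)\,\lambda_{k+1}(A).$$

*Proof.* First consider finitely many combinations $A^{(1)},\dots,A^{(M)}$ and a number $\zeta>0$. Take $V_0$ and $\mathcal L$ for the generators that occur in them. Put $\mu_i=\lambda_{k+1}(A^{(i)})+\zeta$. Summing (8) and using (1), we find $L^{(i)}\in\mathcal L$ with
$$v^TA^{(i)}v\le2\,v^TL^{(i)}v+\mu_i,\qquad|v^TL^{(i)}v|\le2\,v^TA^{(i)}v+\mu_i$$
for all unit $v\perp V_0$.

Apply Auerbach's lemma to the matrices $L^{(i)}/\mu_i$. Let $V$ be the sum of $V_0$ and the top $k$-dimensional eigenspaces of the selected $A^{(i)}$. Let $v\perp V$ be a unit vector. Each selected index has $|v^TL^{(i)}v|\le3\mu_i$. Hence every index has $|v^TL^{(i)}v|\le3r\mu_i$, and so $v^TA^{(i)}v\le(6r+1)\mu_i$.

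The orthogonal projectors of rank at most $D+kr$ form a compact set. For each $A$ and $\zeta$, the condition $\operatorname{res}_V(A)\le(6r+1)(\lambda_{k+1}(A)+\zeta)$ is closed. Any finitely many of these conditions can be met together, so all of them can. This proves the first claim.

For the second, fix $A$, take $V_0$ and $\mathcal L$ for its generators, and let $V_1$ be the sum of $V_0$ and a top $k$-dimensional eigenspace of $A$. Apply Auerbach's lemma to the functionals $L\mapsto v^TLv$ on $\mathcal L$, where $v$ ranges over unit vectors orthogonal to $V_1$. Call the selected vectors $v_i$. The two inequalities in (8) give
$$\lambda_{D+k+1}(K_s)\le\operatorname{res}_{V_1}(K_s)\le4\sum_iv_i^TK_sv_i+(2r+1)\frac{\lambda_{k+1}(K_s)}n .$$
Multiply by $a_s$ and sum. Then use $v_i^TAv_i\le\lambda_{k+1}(A)$ and (1). ∎

### 4.2. Construction of the Basis

It remains to show that the generators are compressible. Throughout, $1\le k<n$.

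#### 4.2.1. A range of powers

**Lemma 1.** *Let $B$ be SPSD, $\Gamma$ a correlation matrix, and $p_1\ge1$ and $N\ge2$ integers. The matrices $K_p=B\circ\Gamma^{\circ p}$ with $p_1\le p\le Np_1$ form a $(D,r)$-compressible set, where*
$$D=O(k\kappa\ln N),\qquad r=O(\kappa\ln n\ln N).$$

*Proof.* For $p_0\ge1$, put $w=\lfloor p_0/(6\kappa)\rfloor$ and consider the window of exponents
$$\{p_0,\ p_0+2,\ \dots,\ p_0+4w\}.$$
If $w=0$, the window contains one matrix and is $(0,1)$-compressible.

Otherwise apply Theorem 4 with $m=4w$ and $\eta=1/(2n^4)$, and multiply entrywise by $K_{p_0-2w}$. With $q=p_0+6w$, each exponent $p$ in the window satisfies
$$-\frac{K_q}{2n^3}\preceq K_p-L_p\preceq\frac{K_q}{2n^3},$$
where the matrices $L_p$ lie in a space of dimension $O(\ln n)$.

Let $V_0$ be spanned by the leading $\min(9k,n)$ eigenvectors of $K_q$. Since $1\le q/p\le1+1/\kappa$, Theorem 3 gives $v^TK_qv\le n^2\lambda_{k+1}(K_p)$ for unit $v\perp V_0$. Therefore
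$$|v^T(K_p-L_p)v|\le\frac{\lambda_{k+1}(K_p)}{2n},$$
and the window is $(9k,O(\ln n))$-compressible.

The next exponent of the same parity is $p_0+4w+2\ge p_0(1+1/(3\kappa))$. So $O(\kappa\ln N)$ windows cover both parities. ∎

#### 4.2.2. Very large bandwidths

For (F3) we must also treat the infinitely many scales as $t\to0$. Translate one of the points to the origin and divide by $\Delta$. This does not change the family. Now $\|x_i\|\le1$, and the Gram matrix $Z_{ij}=\langle x_i,x_j\rangle$ is such that $\Delta^2Z$ has integer entries. Put
$$H=\lceil8n^2\ln(n\Delta)\rceil,\qquad u_0=20(\kappa+1)\ln H .$$

**Lemma 2.** *With this normalization, $\{G_t:0<t\le e^{-u_0}\}$ is $(O(k\kappa\ln^2H),\,O(\kappa))$-compressible.*

*Proof.* Write $\lambda(t)=\lambda_{k+1}(G_t)$. We use the factorization
$$(G_t)_{ij}=e^{-t\|x_i\|^2}e^{-t\|x_j\|^2}\sum_{m\ge0}\frac{(2t)^m}{m!}Z_{ij}^m .\tag{9}$$

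*Step 1: lower bounds on $\lambda(t)$.* For $t\le1/2$ and any integer $J\ge1$, formula (9) and the bound $m!\le J^m$ for $m\le J$ give
$$\lambda(t)\ge e^{-1}\,\lambda_{k+1}\Big(\sum_{m\le J}(t/J)^mZ^{\circ m}\Big).\tag{10}$$

Let $g$ be the least degree such that the polynomials of degree at most $g$, evaluated on the points, span more than $k$ dimensions. The points are distinct, so $1\le g\le k<n$.

The SPSD integer matrix $\Delta^{2g}\sum_{m\le g}Z^{\circ m}$ has rank greater than $k$ and norm at most $n^2\Delta^{2n}$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $(n^2\Delta^{2n})^{-n}$. Taking $J=g$ in (10) yields
$$\lambda(t)\ge t^ge^{-H}.\tag{11}$$

*Step 2: expansion by degree.* Expanding the two exponentials in (9) gives $v^TG_tv=\|\sum_mt^{m/2}\psi_m(v)\|^2$. Here $\psi_m(v)$ lies in $\bigoplus_j(\mathbb R^d)^{\otimes j}$ and is defined by
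$$\psi_m(v)=\bigoplus_{2a+j=m}\frac{(-1)^a}{a!}\sqrt{\frac{2^j}{j!}}\ \sum_iv_i\|x_i\|^{2a}x_i^{\otimes j}.$$
Apply (7) to $Z^{\circ a}$ and multiply entrywise by $Z^{\circ j}$. Since $\sum_{2a+j=m}2^j/(a!^2j!)\le4^m$, we obtain $\|\psi_m(v)\|^2\le n4^m\,v^TZ^{\circ m}v$.

By the Cauchy–Schwarz inequality, for $J\ge1$, $t\le1/16$, and unit $v$,
$$\tau_J:=\Big\|\sum_{m\ge J}t^{m/2}\psi_m(v)\Big\|^2\le n\sum_{m\ge J}(8t)^m\,v^TZ^{\circ m}v\le2n^2(8t)^J.\tag{12}$$
Suppose that $\tau_J\le\lambda(t)/(2n)$ for all unit $v\perp V_0$. Then the triangle inequality shows that (8) holds with
$$v^TLv=\Big\|\sum_{m<J}t^{m/2}\psi_m(v)\Big\|^2.\tag{13}$$

*Step 3: the range $t\le e^{-2H}$.* Let $V_0$ consist of the evaluations of polynomials of degree below $g$. It has dimension at most $k$. For $v\perp V_0$ we have $\psi_m(v)=0$ whenever $m<g$.

Since $4n^38^n\le e^H$, estimates (11) and (12) give $\tau_{g+1}\le\lambda(t)/(2n)$. On $V_0^\perp$, the form (13) with $J=g+1$ is $t^g\|\psi_g(v)\|^2$. So this range is $(k,1)$-compressible.

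*Step 4: the range $e^{-2H}\le t\le e^{-u_0}$.* Put $\delta=1/(4\kappa+4)$. Cover the range by $O(\kappa\ln H)$ intervals of the form
$$e^{-(1+\delta)u}\le t\le e^{-u},\qquad u\ge u_0 .$$
Fix one interval. We bound the middle expression in (12), summed over $m\ge\kappa+1$.

By (11), the degrees $m\ge4H$ contribute at most $2n^2(8t)^{4H}\le\lambda(t)/(4n)$. Cover the other degrees by blocks $[J,2J]$ with $J=2^i(\kappa+1)\le4H$. There are at most $\log_2(4H)\le H$ blocks. Define
$$\beta=8e^{-u},\qquad Y=\beta Z+\beta^2Z^{\circ2}.$$
Then $Y_{aa}\le16e^{-u}$ for all $a$, and the binomial theorem gives
$$\sum_{m=J}^{2J}(8t)^mZ^{\circ m}\preceq Y^{\circ J}.$$

Let $p=2^i\kappa$, so that $J/p=1+1/\kappa$ and $J-p=J/(\kappa+1)$. Since $\beta\le16Je^{\delta u}\cdot t/(2J)$,
$$Y^{\circ p}\preceq2^J\sum_{m\le2J}\beta^mZ^{\circ m}\preceq2^J(16Je^{\delta u})^{2J}\sum_{m\le2J}\Big(\frac t{2J}\Big)^mZ^{\circ m}.$$
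Theorem 3 and (10) now give
$$\begin{aligned}\lambda_{9k}(Y^{\circ J})&\le n^2\,(16e^{-u})^{J/(\kappa+1)}\cdot e\,2^J(16Je^{\delta u})^{2J}\,\lambda(t)\\&\le en^2\left(2^{13}J^2e^{-u/(2\kappa+2)}\right)^J\lambda(t)\\&\le en^2H^{-4}\lambda(t).\end{aligned}$$
The last step uses $2^{13}J^2\le2^{17}H^2\le H^6$ and $e^{-u/(2\kappa+2)}\le H^{-10}$.

Let $V_0$ be spanned by the leading $\min(9k,n)$ eigenvectors of $Y^{\circ J}$, for all blocks and all intervals. Its dimension is $O(k\kappa\ln^2H)$. For unit $v\perp V_0$, the blocks together contribute at most $en^3H^{-3}\lambda(t)\le\lambda(t)/(4n)$ to (12).

Hence $\tau_{\kappa+1}\le\lambda(t)/(2n)$. The corresponding matrices (13) are polynomials of degree at most $2\kappa$ in $\sqrt t$. They span at most $2\kappa+1$ dimensions. ∎

#### 4.2.3. Proof of Theorem 1

We first verify compressibility for each family.

*Family (F1).* Use Lemma 1 with $p_1=1$, and add the single matrix $K_0$. When exponents $p>N$ are allowed, they satisfy $\frac12I\preceq\Gamma^{\circ p}\preceq\frac32I$. So (8) holds for all of them with $L=B\circ I$.

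*Family (F2).* Consider the generators with $t/t_1$ rational. Any finitely many of them have the form $B\circ\Gamma^{\circ p}$, where $\Gamma=G_{t_1/p_1}$ and $p_1\le p\le Np_1$ for a suitable $p_1$. The bounds of Lemma 1 do not depend on $p_1$.

*Family (F3).* Normalize as in Section 4.2.2. Lemma 2 covers $0<t\le e^{-u_0}$. For $t\ge\Delta^2\ln(2n)$ we have $\frac12I\preceq G_t\preceq\frac32I$, so $L=I$ serves. The values in between form a family of type (F2) with
$$\ln N=O(\kappa\ln H+\ln\Delta)=O(\ln^2n+\ln\Delta).$$
Here we used $\kappa=O(\ln n)$ and $\ln H=O(\ln n+\ln\ln(2\Delta))$.

In each case there is an integer $\Lambda_0$, of the order stated in Theorem 1, with the following property. For every $k<n$, a dense set of generators is $(D,r)$-compressible with $r\ge1$, $D+kr\le\Lambda_0k$, and $6r+1\le\Lambda_0$.

The generators and their eigenvalues are bounded and continuous in the parameter. Approximating $\nu$ by finitely supported measures therefore extends both conclusions of Theorem 5 to every member of the family.

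Take the subspaces given by Theorem 5 at the ranks $1,2,4,\dots$ below $n$. Orthonormalize their bases in this order, discarding dependent vectors, and complete to a basis of $\mathbb R^n$. Put $\Lambda=4\Lambda_0$.

Given $k$, choose $j$ with $k\le2^j<2k$. If $2^j\ge n$, then $U_{\Lambda k}=\mathbb R^n$. Otherwise $U_{\Lambda k}$ contains the subspace for rank $2^j$. In both cases (3) follows.

The second inequality in (4) follows from the second conclusion of Theorem 5, and is trivial for $k\ge n$. For the first, apply (3) to each generator:
$$\lambda_{\Lambda k+1}(A)\le\operatorname{res}_{U_{\Lambda k}}(A)\le\int\operatorname{res}_{U_{\Lambda k}}(K_s)\,d\nu(s)\le\Lambda\,\bar\lambda_{k+1}.\qquad∎$$

**Remark.** Suppose that some basis satisfies (3) for the generators alone. By (4), it then satisfies
$$\operatorname{res}_{U_{\Lambda^2k}}(A)\le\Lambda\,\bar\lambda_{\Lambda k+1}\le\Lambda^2\lambda_{k+1}(A)$$
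for every member. A candidate basis can thus be certified for all radial kernels by examining only Gaussian kernels.

### 4.3. Error Bounds for SPSD Sketches

In this section, $\Lambda$ and $u_1,\dots,u_n$ are those of Theorem 1, and $\epsilon\in(0,1]$. Sketch sizes above $n$ are replaced by $n$.

#### 4.3.1. A deterministic sketch

**Lemma 3.** *Let $S=[u_1,\dots,u_\ell]$. For every member $A$ of the family,*
$$\begin{aligned}\|A-CW^\dagger C^T\|_2&\le\Lambda\,\|A-A_k\|_2&&\text{if }\ell\ge\Lambda k,\\\|A-CW^\dagger C^T\|_F&\le(1+\epsilon)\|A-A_k\|_F&&\text{if }\ell\ge3\Lambda^3k/\epsilon,\\\|A-CW^\dagger C^T\|_\star&\le(1+\epsilon)\|A-A_k\|_\star&&\text{if }\ell\ge3\Lambda^2k/\epsilon.\end{aligned}$$
*The same bounds hold for $R=(I-SS^T)A(I-SS^T)$.*

*Proof.* By (2), it suffices to treat $R$. The spectral bound is (3).

For $\xi\in\{1,2\}$, let $k'=k+\lceil k\Lambda^\xi/\epsilon\rceil\le3k\Lambda^\xi/\epsilon$. If $\ell\ge\Lambda k'$, then
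$$k\|R\|_2^\xi\le k\Lambda^\xi\lambda_{k'+1}(A)^\xi\le\epsilon\sum_{j>k}\lambda_j(A)^\xi .$$
Also $\lambda_j(R)\le\lambda_j(A)$ by interlacing. Use the displayed bound for the first $k$ eigenvalues of $R$, and interlacing for the rest. This gives
$$\sum_j\lambda_j(R)^\xi\le(1+\epsilon)\sum_{j>k}\lambda_j(A)^\xi.\qquad∎$$

**Remark.** We have $\operatorname{Tr}R=\mathbb E\|f-SS^Tf\|^2$ for $f\sim N(0,A)$. So one truncated expansion competes with the rank-$k$ Karhunen–Loève expansion of every Gaussian process in the family.

#### 4.3.2. Column sampling

We use a theorem of Dolbeault and Chkifa [4, Theorem 1.1]. Let $V\subseteq\mathbb R^n$ have dimension $m\le\ell$, and put $\rho=(\ell+1)/m$. There is a random linear map $M$, whose law depends only on $V$ and $\ell$, which reads at most $\ell$ coordinates and satisfies
$$\mathbb E\|f-Mf\|^2\le\left(1+\frac1{\rho(1-\rho^{-1/4})^7}\right)\|f-P_Vf\|^2\qquad\text{for all }f\in\mathbb R^n.$$

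**Lemma 4.** *There is a distribution on sets of $O(\Lambda^2k/\epsilon^2)$ columns such that, for every member $A$ of the family,*
$$\mathbb E\|A-CW^\dagger C^T\|_\star\le(1+\epsilon)^2\|A-A_k\|_\star .$$

*Proof.* Take $V=U_m$ with $m=\lceil3\Lambda^2k/\epsilon\rceil$. Choose $\rho=O(1/\epsilon)$ so that the factor above is at most $1+\epsilon$, and let $S$ select the coordinates read by $M$. By (2), the trace error is at most $\|(I-M)A^{1/2}\|_F^2$. Apply the cited bound to each column of $A^{1/2}$, and then use the trace bound on $R$ in Lemma 3. ∎

## 5. Discussion and Conclusion

We have shown that, up to polylogarithmic factors, the leading eigenspaces of radial and dot-product kernel matrices lie near subspaces determined by the data alone. The statement holds at every rank and at every level of accuracy. It requires no assumption on dimension, coherence, or spectral gaps. Its one quantitative hypothesis, a bound on the range of scales, cannot be dropped.

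The result is structural. We have not run experiments, and we do not give a fast algorithm for computing the basis. Finding one is the most useful next step, and the remark after the proof of Theorem 1 shows that it need only handle the generators.

The powers of $\ln n$ in $\Lambda$ are probably not optimal. We also do not know whether the factor $\Lambda$ multiplying $\lambda_{k+1}(A)$ in (3) can be replaced by a constant while keeping the dimension nearly linear in $k$.

## References

[1] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC, 2019.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.

[3] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.

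[4] M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.

[5] A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. arXiv:1303.1849.

[6] A. W. Harrow, A. Kolla, and L. J. Schulman. Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. *Theory of Computing* 10, 2014.

[7] D. Karkada et al. Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878.

[8] D. Kressner and H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. arXiv:2302.12761.

[9] D. Kressner, J. Latz, S. Massei, and E. Ullmann. Certified and fast computations with shallow covariance kernels. arXiv:2001.09187.

[10] J. Latz, M. Eisenberger, and E. Ullmann. Fast sampling of parameterised Gaussian random fields. *Comput. Methods Appl. Mech. Engrg.* 348, 2019.

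[11] E. H. Lieb and M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* 14, 1973.

[12] R. A. Meyer and C. Musco. The statistical cost of robust kernel hyperparameter tuning. arXiv:2006.08035.

[13] M. Murray, H. Jin, B. Bowman, and G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.

[14] C. Musco and C. Musco. Recursive sampling for the Nyström method. arXiv:1605.07583.

[15] P. Pandit, Z. Wang, and Y. Zhu. Universality of kernel random matrices and kernel regression in the quadratic regime. arXiv:2408.01062.

[16] E. M. Rains. Quantum shadow enumerators. *IEEE Trans. Inform. Theory* 45, 1999.

[17] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.* 39, 1938.

[18] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9, 1942.

[19] J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.* 368, 2020.

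[20] S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *J. Mach. Learn. Res.* 14, 2013.
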